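# Probe and Adjust in Extensive Form Games

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the learning rule *probe and adjust* when it is applied to single moves and sees only realized payoffs. Huttegger, Skyrms and Zollman proved that in strategic form the rule mostly plays strict Nash equilibria of weakly better reply games. We extend their theorem to finite game trees with chance moves and imperfect information, and we bound the error and the learning time. The extension uses a notion of strictness based on realized payoffs, and it reaches into subgames if probe rates fall quickly enough along the tree. For perfect information games without chance or ties, we determine exactly which nonincreasing, depth-dependent rates guarantee backward induction. A common rate can fail with three moves, and Fibonacci powers of $\varepsilon$ are, up to constants, the largest rates that give error $O(\varepsilon)$. In Lewis signaling games with at least as many signals as states, a common rate suffices. With $m$ equiprobable states, $m$ signals, and suitably small rates of probing and of accepting ties, the learning time is polynomial in $m$.

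## 1 Introduction

One aim of the theory of learning in games is to find out how little players need to know and remember in order to reach an equilibrium (see Young 2004). Probe and adjust (Skyrms 2010) demands very little. A player repeats her action, occasionally tries another one, and keeps it if her payoff goes up.

Huttegger, Skyrms and Zollman (2013, henceforth HSZ) analyze this rule in *weakly better reply games*. These are finite strategic form games in which every action profile leads to a strict Nash equilibrium through unilateral changes that do not hurt the mover. Their Theorem 4 says that, for every $p<1$ and every sufficiently small common probe rate, play in such a game is a strict Nash equilibrium with probability at least $p$ in all sufficiently late rounds. The argument adapts one by Marden et al. (2009); see also Huttegger (2013).

In a game tree this theorem asks a good deal of the players. They have to probe entire strategies, and if there are chance moves they have to be paid in expectations. HSZ leave open what happens when single moves are learned from realized payoffs. The closest result is due to Skyrms (2012), who treats signaling games move by move but allows only one probe at a time.

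Other dynamics are known to work in trees, and they use more resources. Backward induction in generic perfect information games can be obtained from large populations (Hart 2002), from averages of past payoffs (Jehiel and Samet 2005), or from cumulative reinforcement (Laslier and Walliser 2005). Zhang et al. (2024) carry stochastic stability results over to finite horizon stochastic games by adding a critic that estimates the values of joint actions. The learners in this paper remember one action and one payoff at each information set.

After defining the rule, we show that the conclusion of HSZ does not survive a direct transfer to trees. In a common interest game with four moves, the only strict equilibrium is played with vanishing probability. We then find the rates that repair this failure, and turn to signaling games. The positive long-run results all follow from Theorem 6, which covers every finite tree in which no play meets an information set twice. The theorem of HSZ is the special case of one simultaneous move.

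## 2 Probe and Adjust at Information Sets

Let $\Gamma$ be a finite game tree. Every branch at a chance node has positive probability, and no play passes through an information set twice. Following Selten (1975), we treat each information set $h\in H$ as an *agent*. She has an action set $A_h$ and receives the payoff of the player who owns $h$. The game is played in rounds $t=0,1,\dots$, and a round in which $h$ is reached is a *visit* to $h$.

*Initialization:* Each agent has a current action $b_h$ and a remembered payoff $v_h$, and is either resting or not. The initial values are arbitrary.

*Probe:* At a visit, a resting agent plays $b_h$ and stops resting. Any other agent plays $b_h$ with probability $1-\varepsilon_h$. With probability $\varepsilon_h$ she *probes*, that is, she plays an action $x$ drawn uniformly from $A_h$.

*Adjust:* After a probe with payoff $u$, she adopts $x$ as her current action if $u>v_h$ and keeps $b_h$ if $u<v_h$. In a tie she keeps $b_h$ with a fixed probability $q\in(0,1)$. She is then resting. After every visit, with or without a probe, $v_h$ becomes the payoff just received.

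Agents who are not visited do nothing. All random choices are independent, so probes may coincide or follow one another. We assume $0<\varepsilon_h\le 1/2$ throughout, and write $b^t$ for the profile of current actions at the start of round $t$.

The resting visit is the second round of what HSZ call a probe and adjust event. In a simultaneous move game every agent is visited in every round, and we recover their process.

The agents' states form a finite Markov chain. Repeating a round that has no probes, with the same chance moves, leaves the state unchanged. Hence every closed class is aperiodic, and the probability of any event concerning round $t$ converges as $t\to\infty$. We call the limit its *long-run probability*. It equals the limit of the time averages and may depend on the initial state. Our bounds hold for all initial states.

## 3 The Stopping Game

In the stopping game $S_d$, where $d\ge1$, agents $1,\dots,d+1$ move in order. Each may stop or continue. If agent $j$ stops, the game ends and everybody gets $-j$. If all continue, everybody gets $1$.

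Universal continuation is the best outcome, the backward induction outcome, and the only strict Nash equilibrium. The strategic form is a weakly better reply game, since the agents can switch to continuing in reverse order. So the theorem of HSZ applies to it. Learning move by move is different.

**Proposition 1** *In $S_d$, the long-run probability $\pi$ that everybody continues satisfies $\pi\le 1-\varepsilon_1/3$ and*

$$\pi\le\frac1{1+c\,\kappa_d},\qquad \kappa_d=\frac{\varepsilon_{d+1}}{\prod_{j<d}\max(\varepsilon_j,\varepsilon_d)},$$

*where $c>0$ depends only on $d$.*

With a common rate $\varepsilon$, the probability $\pi$ is therefore bounded away from one in $S_2$, and it is $O(\varepsilon)$ in $S_3$.

The proof is in the appendix, but the mechanism is simple. If agent $d+1$ probes stopping and agent $d$ does so at her next visit, agent $d$ concludes that stopping is better. Her predecessors now have reason to stop as well. Once they do, agent $d$ gets to correct her error only when they all probe together. Unreached nodes cause related trouble in the evolutionary models of Nöldeke and Samuelson (1993) and Hart (2002).

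The remedy is for later agents to probe less often. Let $\mathcal G_D$, for $D\ge2$, be the class of perfect information games without chance moves that have at most $D$ moves on any play, and in which no player is indifferent between two terminal nodes. Suppose that an agent who makes the $d$-th move uses the rate $\varepsilon_d$. The *error* is the long-run probability that play departs from the backward induction path.

**Proposition 2** *(i) For each game in $\mathcal G_D$ there is a constant $C$ such that, whenever $\varepsilon_1\ge\dots\ge\varepsilon_D$, the error is at most*

$$C\Big(\varepsilon_1+\sum_{d=2}^{D-1}\frac{\varepsilon_{d+1}}{\varepsilon_1\cdots\varepsilon_{d-1}}\Big).$$

*Along a sequence of such rates, the error tends to zero in every game of $\mathcal G_D$ if and only if the expression in parentheses does.*

*(ii) Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers. As $\varepsilon\to0$, the rates $\varepsilon_d=\varepsilon^{F_d}$ give error $O(\varepsilon)$ in every game of $\mathcal G_D$. Any depth-dependent rates with this property, monotone or not, satisfy $\varepsilon_d=O(\varepsilon^{F_d})$ for all $d\le D$.*

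We derive this in Section 5. That the relative sizes of error rates can affect long-run selection is known from Bergin and Lipman (1996), and Leslie and Collins (2003) use separate time scales to obtain convergence in strategic form. Proposition 2 says exactly how much separation probe and adjust needs.

## 4 Signaling Games

In a Lewis (1969) signaling game, chance selects one of $m\ge2$ states, each with positive probability. A sender sees the state and chooses a signal. A receiver sees the signal and chooses one of $m$ acts. Both get $1$ if the act matches the state and $0$ otherwise. A *signaling system* is a profile that succeeds in every state. The sender has one agent for each state, and the receiver has one for each signal.

**Proposition 3** *Suppose that there are at least $m$ signals and that all agents use the rate $\varepsilon$. The long-run probability that the current profile is a signaling system is at least $1-C\varepsilon$, where $C$ depends only on the game and $q$.*

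This dispenses with the expected payoffs of HSZ and with the separated probes of Skyrms (2012). Unlike the win-stay lose-randomize rule of Barrett and Zollman (2009), probe and adjust need not be told which payoff counts as a success.

Learning single moves can also be much faster than learning strategies. Consider the strategic form process with $m$ signals and a uniformly random start. The probability that the sender uses any one-to-one strategy in the first $n$ rounds is at most $n\,m!/m^m$. Thus learning takes exponentially many rounds for every choice of $\varepsilon$ and $q$. Compare the following bound, which is proved in the appendix.

**Proposition 4** *Suppose that there are $m$ equiprobable states and $m$ signals, that all agents use the rate $\varepsilon$, and that $\delta=1-q\le 1/(160m^4)$. The expected fraction of the first $n$ rounds in which the current profile is not a signaling system is at most*

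$$C\,\frac{m^4}{\delta}\Big(\varepsilon+\frac1{\varepsilon n}\Big),$$

*where $C$ is an absolute constant.*

For example, take $\delta=1/(160m^4)$ and $\varepsilon=\theta m^{-8}$ with $0<\theta\le1$. The fraction is then $O(\theta)$ for all $n\ge m^{16}/\theta^2$. We have not tried to optimize the exponents.

## 5 Weakly Better Reply Games in Extensive Form

Choose a set $R$ of roots of subgames that includes the root of $\Gamma$. Write $\Gamma_r$ for the subgame at $r\in R$. *Stage $r$* consists of the agents of $\Gamma_r$ who belong to no smaller chosen subgame, and we require it to be nonempty. Stage $s$ comes *after* stage $r$ if $\Gamma_s$ is a proper subgame of $\Gamma_r$. One may always treat the whole game as a single stage.

Fix a profile $b$, an agent $h$ in stage $r$, and an action $x\in A_h$. Let $U_h(x;b)$ be the set of payoffs that $h$ can receive on plays that start at $r$ and pass through $h$, when she plays $x$ and everybody else follows $b$. Whether this set is empty does not depend on $x$. If it is nonempty, $h$ is *active*. An action $x\ne b_h$ of an active agent is a *weakly better reply* if

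$$\max U_h(x;b)\ \ge\ \min U_h(b_h;b).$$

Without chance moves this is the usual payoff comparison. With chance moves it compares best and worst cases, as in Li's (2017) notion of obvious dominance.

A profile is *strict at $r$* if no agent of stage $r$ has a weakly better reply. A *sink at $r$* is a set of profiles that can all be reached from one another by weakly better replies in stage $r$, and that no such reply leaves (cf. Goemans et al. 2005). A profile is *settled at $r$* if it lies in a sink at $r$. Both properties depend only on the actions in $\Gamma_r$. A profile is *strict*, or *settled*, if it is so at every stage.

We call $\Gamma$ a *weakly better reply game* (relative to $R$) if the following holds for every $r$. From any profile that is strict at all stages after $r$, some sequence of weakly better replies in stage $r$ leads to a profile that is strict at $r$. For a simultaneous move game without chance, taken as one stage, this is the definition of HSZ, and the strict profiles are the strict Nash equilibria.

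Strict profiles are also equilibria more generally. Suppose that no player moves twice within a stage on any play. Then a strict profile is a Nash equilibrium of each $\Gamma_r$, and so it is subgame perfect if $R$ includes all subgames. Indeed, by induction a deviating player loses nothing by following $b$ after stage $r$. Her expected payoff then separates over her agents in stage $r$, and each active one loses by deviating.

Signaling games have the following structure.

**Proposition 5** *Suppose that chance moves only at the root, where it selects a state, and that all agents receive the same payoff, $0$ or $1$. Call a profile perfect if it yields $1$ in every state. Suppose that a perfect profile exists, and that under no perfect profile is an agent reached in two different states. Then, with $\Gamma$ taken as a single stage, every settled profile is perfect.*

*Proof.* Fix a perfect profile $b^*$. If $b$ yields $0$ in some state, then some agent $h$ on that play has $b_h\neq b^*_h$. Since $\min U_h(b_h;b)=0$, the action $b_h^*$ is a weakly better reply. Adopting it reduces the number of disagreements with $b^*$. Hence every sink contains a perfect profile.

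At a perfect profile, a weakly better reply must yield $1$ in the only state in which its agent is reached, and it affects no other state. So only perfect profiles can be reached from a perfect one. □

We now let all agents in stage $r$ use one rate $\varepsilon_r$, with $\varepsilon_s\le\varepsilon_r$ whenever $s$ comes after $r$. Let $k_r$ be the number of agents in stage $r$. Put $\ell_r=k_r$ if every play from $r$ visits all of them, and $\ell_r=2^{k_r}-1$ otherwise. Let $\varepsilon_r^+$ be the largest rate after $r$, or $0$ if there is none. Define

$$\rho_r=\prod_{s:\ r\text{ after }s}\varepsilon_s^{\ell_s},\qquad
\eta_r=\begin{cases}\varepsilon_r&\text{if }k_r\ge2,\\ \varepsilon_r^+&\text{if }k_r=1,\end{cases}\qquad
\tau=\max_r\frac1{\rho_r\varepsilon_r}.$$

Up to constants, $\rho_r$ is a guaranteed frequency of visits to $\Gamma_r$. The number $\eta_r$ measures how often an agent of stage $r$ is disturbed by other agents' probes in $\Gamma_r$.

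**Theorem 6** *There is a constant $C$, depending only on $\Gamma$, $R$ and $q$, such that the following hold for all such rates, all initial states and all $n\ge1$.*

*(i) In every game $\Gamma$,*

$$\frac1n\sum_{t<n}\Pr(b^t\text{ is not settled})\le C\sum_{r\in R}\frac{\eta_r+\varepsilon_r^+/\varepsilon_r}{\rho_r}+\frac{C\tau}{n}.$$

*(ii) If $\Gamma$ is a weakly better reply game,*

$$\frac1n\sum_{t<n}\Pr(b^t\text{ is not strict})\le C\sum_{r\in R}\frac{\eta_r}{\rho_r}+\frac{C\tau}{n}.$$

*The long-run probabilities obey the same bounds without the last term. For any $\varepsilon\le1/2$, the recursively defined rates $\varepsilon_r=\varepsilon\rho_r$ make both long-run probabilities $O(\varepsilon)$.*

The proof is in the appendix. It compares the time needed to leave a set with the time needed to return, in the spirit of Ellison (2000). Being misled at stage $r$ takes two probes and happens at a rate of order at most $\varepsilon_r\eta_r$. Recovery takes time of order at most $1/(\rho_r\varepsilon_r)$. The product is the term in (ii). We do not use the resistance trees of Young (1993), and we need no irreducibility assumption.

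Play in round $t$ follows $b^t$ unless somebody probes, which has probability at most $|H|\max_h\varepsilon_h$. With a single stage, (ii) therefore contains Theorem 4 of HSZ and adds the bound $C\varepsilon+C/(\varepsilon n)$. Part (i) and Proposition 5 give Proposition 3, since a signaling system sends different signals in different states.

*Proof of Proposition 2.* Make each decision node a stage. Given the later actions, each agent has a unique best action, which is a weakly better reply whenever she is not using it. So we have a weakly better reply game whose only strict profile is the backward induction profile. At depth $d$ we have $\rho_r=\varepsilon_1\cdots\varepsilon_{d-1}$. Also $\eta_r\le\varepsilon_{d+1}$ for $d<D$, and $\eta_r=0$ for $d=D$. Theorem 6(ii) gives the bound in (i). Its converse follows from Proposition 1, applied to $S_1,\dots,S_{D-1}$.

The first claim in (ii) follows from the identity $F_{d+1}=1+\sum_{j<d}F_j$. For the second, Proposition 1 shows that error $O(\varepsilon)$ forces $\varepsilon_1=O(\varepsilon)$ and $\kappa_d=O(\varepsilon)$ for $d<D$. By induction on $d$,

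$$\varepsilon_{d+1}=\kappa_d\prod_{j<d}\max(\varepsilon_j,\varepsilon_d)=O\big(\varepsilon^{1+F_1+\dots+F_{d-1}}\big)=O(\varepsilon^{F_{d+1}}).\qquad\square$$

## 6 Other Games

Proposition 5 applies to signaling chains, in which each relay sees only the preceding signal and has at least $m$ signals of her own. It also applies when several senders see the state and one receiver sees all their signals, provided there are at least $m$ signal combinations. In both cases, two states that reach the same agent lead to the same act, which is impossible under a perfect profile. A common rate $\varepsilon$ thus gives perfect communication with long-run probability $1-O(\varepsilon)$.

Part (i) of Theorem 6 also deals with payoff ties. In a perfect information game without chance, make each decision node a stage. An agent's sink consists of her best actions given the later ones, so the settled profiles are exactly the pure subgame perfect equilibria. With $\varepsilon_d=\varepsilon^{2^{d-1}}$, the current profile is subgame perfect with long-run probability $1-O(\varepsilon)$, whatever the payoffs.

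The same conclusion holds, with $\varepsilon_r=\varepsilon\rho_r$, in common interest games without chance that consist of successive simultaneous moves, each observed before the next. Take each simultaneous move as a stage. The common payoff never falls along weakly better replies, so it is constant on a sink. At a settled profile no agent can therefore improve on it.

When chance is present, our notion of strictness cannot simply be replaced by one based on expected payoffs. Let one agent choose between a sure payoff of $0$ and a fair gamble. The rule behaves in the same way whether the gamble pays $-1$ or $10$, or pays $-10$ or $1$. Yet the action with the higher expectation differs between the two cases.

## 7 Conclusion

Probe and adjust can learn in game trees from realized payoffs alone. In the signaling games considered here it can do so with a common probe rate. Backward induction requires more, because an error late in the tree can divert play from the node where it has to be corrected. Proposition 2 identifies the price.

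Two questions remain. We have shown that the bound in Theorem 6(ii) is sharp for perfect information, but we do not know the best exponents $\ell_r$ for general stages. And the constant in that theorem depends on the game. It would be useful to know which other families admit polynomial bounds like the one in Proposition 4.

## Appendix: Proofs

### Proof of Theorem 6

The letters $C$ and $c$ denote positive constants that depend only on $\Gamma$, $R$ and $q$.

In every round, give each agent three independent inputs: a bell that rings with probability $\varepsilon_h$, a uniformly drawn action, and a coin for ties. She probes exactly when she is visited, is not resting, and her bell rings. Give each chance node an independent draw as well. Whether $r$ is reached does not depend on that round's inputs inside $\Gamma_r$. Hence these inputs are independent and identically distributed across successive visits to $r$.

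We repeatedly use the following form of Wald's identity. Suppose that each of a sequence of tasks takes conditional expected time at most $a$, and that the past determines whether a task is begun. Then the expected total time is at most $a$ times the expected number of tasks begun.

**Lemma 7** *From any state, the expected number of rounds until $r\in R$ is reached is at most $C/\rho_r$.*

*Proof.* This is trivial for the root. Otherwise let $s$ be the last element of $R$ before $r$. By induction and Wald's identity, it suffices to show that the expected number of visits to $s$ until $r$ is reached is at most $C\varepsilon_s^{-\ell_s}$. We exhibit a pattern of inputs for boundedly many visits to $s$ that has probability at least $c\varepsilon_s^{\ell_s}$ and reaches $r$ from every state.

Let $h_1,\dots,h_k$, with $k\le k_s$, be the agents on the path from $s$ to $r$. In the pattern, all chance draws and action draws on this path point toward $r$, and no bell in stage $s$ rings unless specified.

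If every play from $s$ visits the whole stage, use two visits. In the first no bell rings, so afterwards nobody in the stage is resting. In the second all $k_s$ bells ring, and $r$ is reached.

Otherwise, let $Q_0$ be one visit without a ring. Let $Q_j$ consist of two copies of $Q_{j-1}$, with the bell of $h_j$ also ringing in the very last visit. We claim that, from any state, the last visit of $Q_j$ follows the path through the move of $h_j$. By induction, $h_j$ is reached at the end of the first copy. She does not probe there, so afterwards she is not resting. Her bell stays silent until the end of the second copy, when she is reached again and probes the required action. This proves the claim. The pattern $Q_k$ has $2^k$ visits and $2^k-1\le\ell_s$ rings. □

A *mistake at $r$* is a round in which the current actions of stage $r$ change in any way other than by a single weakly better reply to the profile at the start of the round. Let $M_r$ count the mistakes at $r$ in the first $n$ rounds.

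**Lemma 8** $\ \mathbb E M_r\le C\varepsilon_r(1+\eta_rn)$.

*Proof.* Call an agent $h$ of stage $r$ *stale* if she is active, is not resting, and has $v_h\notin U_h(b_h;b)$. Suppose that $h$ is not stale and is the only agent of $\Gamma_r$ to probe, with action $x$. Then she is active and compares an element of $U_h(x;b)$ with an element of $U_h(b_h;b)$. Any resulting change is a weakly better reply.

A mistake therefore requires an agent $h$ of stage $r$ who either rings together with another agent of $\Gamma_r$, or rings at a visit at which she is stale. The probability that another agent of $\Gamma_r$ rings in a given round is at most $|H|\eta_r$. So the first case contributes at most $|H|^2\varepsilon_r\eta_rn$.

For the second case, let $t'<t$ be consecutive visits to $h$, and suppose that no other agent of $\Gamma_r$ rings in rounds $t',\dots,t-1$. If $h$ probed at $t'$, she is resting at $t$. If she did not, the current actions in $\Gamma_r$ have not changed, and her remembered payoff lies in $U_h(b_h;b)$. Either way she is not stale at $t$.

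The intervals $[t',t-1]$ for successive visits are disjoint. Thus the expected number of visits at which $h$ is stale is at most $1+|H|\eta_rn$. Her bell is independent of her state and of whether she is reached in that round, so it rings at each such visit with probability $\varepsilon_r$. Summing over $h$ proves the lemma. □

**Lemma 9** *From any state, the expected time until the profile is settled at $r$, or some current action after $r$ changes, is at most $C/(\rho_r\varepsilon_r)$.*

*Proof.* Group the visits to $r$ into consecutive pairs. The probability $p$ that some bell of $\Gamma_r$ rings in a given pair satisfies $\varepsilon_r\le p\le2|H|\varepsilon_r$. A *trial* is a run of pairs ending with the first pair that contains such a ring. Its expected length is at most $2/\varepsilon_r$ visits. No current action in $\Gamma_r$ changes before its last pair.

Suppose that $b$ is not settled at $r$ when a trial starts. Take a shortest sequence of weakly better replies from $b$ to a sink at $r$, and let its first step be the reply $x$ of agent $h$. Consider the following inputs for a pair.

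1. In the first visit no bell of $\Gamma_r$ rings, and the chance draws lead through $h$ to the payoff $\min U_h(b_h;b)$.
2. In the second visit only the bell of $h$ rings in $\Gamma_r$, and she draws $x$. The chance draws lead through $h$ to the payoff $\max U_h(x;b)$, and her coin favors adoption.

Whatever the agents remember beforehand, these inputs make $h$ adopt $x$ and change no other current action in $\Gamma_r$. They have probability at least $c\varepsilon_r$. So the last pair of the trial has this form with probability at least $c\varepsilon_r/p\ge c'$, for a constant $c'>0$.

Let $L$ be the number of profiles, which bounds the distance to a sink. From any state, $L$ trials bring about one of the two events in the lemma with probability at least $(c')^L$. The expected number of trials needed is thus bounded by a constant, and the expected number of visits to $r$ by $C/\varepsilon_r$. Now apply Lemma 7 and Wald's identity. □

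*Proof of (i).* Fix $r$. A *spell* is a maximal interval of times at which the profile is not settled at $r$ and the current actions after $r$ stay the same. By Lemma 9, each spell has conditional expected length at most $C/(\rho_r\varepsilon_r)$.

Weakly better replies cannot leave a sink. So a spell can start only at time $0$, after a mistake at $r$, or after a change of action in a later stage. Such a change has probability at most $|H|\varepsilon_r^+$ in each round. By Lemma 8, the expected number of times $t<n$ at which $b^t$ is not settled at $r$ is at most

$$\frac{C}{\rho_r\varepsilon_r}\big(1+\varepsilon_r\eta_rn+\varepsilon_r^+n\big).$$

Sum over $r$ and divide by $n$.

*Proof of (ii).* Call a profile *$r$-critical* if it is strict at all stages after $r$ but not at $r$. Every profile that is not strict is $r$-critical for some $r$. In a weakly better reply game an $r$-critical profile is not settled at $r$, since it leads to a profile that is strict at $r$, from which there is no return.

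Now let a spell be a maximal interval of times at which the profile is $r$-critical and the current actions after $r$ stay the same. Lemma 9 again bounds its conditional expected length. A spell that starts at a positive time does so for one of two reasons.

1. The actions after $r$ did not change in the preceding round. Then the previous profile was strict at $r$, and there was a mistake at $r$.
2. The actions after $r$ changed, and the result is strict at all stages after $r$.

Following a round of the second kind, the next change of an action after $r$ must be a mistake, since no weakly better reply is available there. So the number of rounds of the second kind is at most $1+\sum_{s\text{ after }r}M_s$.

For $s$ after $r$ we have $\varepsilon_s\le\varepsilon_r$ and $\eta_s\le\varepsilon_s\le\eta_r$. By Lemma 8, the expected number of spells starting before $n$ is therefore at most $C(1+\varepsilon_r\eta_rn)$. Multiply by $C/(\rho_r\varepsilon_r)$, sum over $r$, and divide by $n$.

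Letting $n\to\infty$ gives the long-run bounds. Finally, let $\varepsilon_r=\varepsilon\rho_r$. For $s$ after $r$ we have $\rho_s\le\rho_r\varepsilon_r$, so $\varepsilon_s\le\varepsilon\rho_r\varepsilon_r\le\varepsilon_r$. Thus the rates are admissible, $\varepsilon_r^+/(\varepsilon_r\rho_r)\le\varepsilon$, and $\eta_r/\rho_r\le\varepsilon$. □

### Proof of Proposition 1

The long-run probability $f$ that agent 1 probes satisfies $f=\varepsilon_1(1-f)$. She stops in half of her probes, so $1-\pi\ge f/2\ge\varepsilon_1/3$.

The construction in Lemma 7 does not use the ordering of the rates. Hence every agent is reached, and probes, within finite expected time from any state. From her second visit on, agent $d+1$ compares the true payoffs of her actions. So eventually her current action is to continue, and it remains so. We may assume that this holds from the start.

Call a round a *trap* if agent $d$ changes her current action from continuing to stopping. We bound the wait for a trap from above and its duration from below.

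*The wait.* Suppose that the current action of agent $d$ is to stop, and consider two visits to her. Let her not probe in the first. Let her probe continuing in the second, while $d+1$ does not probe. This has probability at least $\varepsilon_d/8$ and makes her switch to continuing.

Suppose instead that her current action is to continue, and consider three visits. In the first, neither $d$ nor $d+1$ probes. In the second, $d+1$ probes stopping and $d$ does not probe. In the third, $d$ probes stopping. This has probability at least $\varepsilon_d\varepsilon_{d+1}/32$. It produces a trap, since she compares $-d$ with $-(d+1)$.

From any state, the expected number of visits to $d$ until the next trap is therefore at most

$$\frac{16}{\varepsilon_d}+\frac{96}{\varepsilon_d\varepsilon_{d+1}}\le\alpha:=\frac{104}{\varepsilon_d\varepsilon_{d+1}}.$$

*The duration.* Condition on the state just after a trap. Supply each agent with her own independent sequence of inputs, one for each visit. For $j\le d$, let $W_j$ be the number of subsequent visits to $j$, up to and including the round in which $d$ next probes. Agent $d$ rests once, so $W_d-1$ is geometric with parameter $\varepsilon_d$. The event $E=\{W_d\ge1/\varepsilon_d\}$ has probability at least $(1-\varepsilon_d)^{1/\varepsilon_d}\ge1/4$.

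Every agent $j<d$ was visited in the trap round. From that round until $d$ probes again, agent $j$ gets $-j$ by stopping and strictly less by continuing. So her behavior is simple. If her current action is to continue, she switches at her first probe of stopping. Once her current action is to stop, she never switches back.

Extend this behavior indefinitely, and let $\varphi_j(w)$ be the number of visits until she has continued $w$ times. Then $W_j=\varphi_j(W_{j+1})\ge W_{j+1}$. The function $\varphi_j$ depends only on her own inputs, so it is independent of $W_{j+1}$ and $E$.

Let $w\ge1/\varepsilon_d\ge2$ be an integer, and let $Y$ count the times she continues before her current action is to stop. In any two successive visits she probes stopping with conditional probability at least $\varepsilon_j/2$. Hence $Y\le2\lceil w/4\rceil-1\le3w/4$ with probability at least

$$1-e^{-\varepsilon_jw/8}\ge(1-e^{-1/8})\min(1,\varepsilon_j/\varepsilon_d).$$

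In that case at least $w/4$ continuations remain. Each requires a probe of continuing, and so takes at least $2/\varepsilon_j$ visits in expectation. It follows that

$$\mathbb E\varphi_j(w)\ge\frac{w}{20\max(\varepsilon_j,\varepsilon_d)}.$$

Apply this successively to $\mathbb E[W_j\mathbf 1_E]$ for $j=d-1,\dots,1$, starting from $\mathbb E[W_d\mathbf 1_E]\ge1/(4\varepsilon_d)$. Agent 1 is visited in every round, so there are $W_1-1\ge W_1/2$ rounds strictly between the trap and the next probe of $d$. Somebody stops in each of them, and their expected number is at least

$$\beta:=\frac1{8\cdot20^{d-1}\,\varepsilon_d\prod_{j<d}\max(\varepsilon_j,\varepsilon_d)}.$$

*Comparison.* Among the first $n$ rounds, let $T_n$ count the traps and $Z_n$ the rounds in which everybody continues. Each of the latter is a visit to $d$, so $\mathbb EZ_n\le\alpha(1+\mathbb ET_n)$.

The intervals following different traps are disjoint. The last one extends beyond round $n$ by an expected amount at most some $\beta'$ independent of $n$. Hence $n-\mathbb EZ_n\ge\beta\,\mathbb ET_n-\beta'$. Eliminating $\mathbb ET_n$, dividing by $n$, and passing to the limit gives $\beta\pi\le\alpha(1-\pi)$. Since $\beta/\alpha=\kappa_d/(832\cdot20^{d-1})$, the proposition follows. □

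### Proof of Proposition 4

Call a state *matched* if the current profile succeeds in it. Let $K$ be the number of signals in use and $\Phi$ the number of matched states. Then $J=K-\Phi$ counts the used signals whose act is wrong for every state that sends them. The profile is a signaling system exactly when $K=m$ and $J=0$. Put $\lambda=1/(4m^2)$ and

$$\Psi=K-g(J),\qquad g(0)=0,\qquad g(J)=\lambda+2(J-1)\ \text{ for }J\ge1.$$

The values of $\Psi$ lie in an interval of length $3m$. A change by one agent alters each of $K$ and $\Phi$ by at most $1$, and so alters $\Psi$ by at most $5$.

Call a round *regular* if every state has been drawn since the last round with a probe, or since the start if there has been no probe. In a regular round, the sender agents and the receiver agents of used signals are not resting, and they remember payoffs produced by the current profile. Drawing all states takes at most $m^2$ rounds in expectation, and a round contains a probe with probability at most $2\varepsilon$. So the expected number of irregular rounds among the first $n$ is at most $m^2(1+2\varepsilon n)$.

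Consider the contribution of outcomes with exactly one probe to the expected change of $\Psi$ in a regular round. An adoption after a strict payoff increase never lowers $\Psi$. For a receiver agent, it leaves $K$ fixed and does not raise $J$. For a sender agent, it raises $\Phi$ by one, so that $(K,J)$ changes by $(1,0)$, $(0,-1)$ or $(-1,-2)$. In the last case $g$ falls by at least $2$. Losses can thus come only from ties. There are three cases.

*Case 1: $J\ge1$.* Choose a signal counted by $J$ and a state that sends it. The receiver agent of this signal remembers $0$. With probability at least $\varepsilon/(2m^2)$, this state is drawn, the sender does not probe, and the receiver probes the right act. This raises $\Psi$ by at least $\lambda$. Adoptions in ties have probability at most $2\varepsilon\delta$. The contribution is therefore at least

$$\frac{\varepsilon}{8m^4}-10\varepsilon\delta\ge10\varepsilon\delta.$$

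*Case 2: $J=0$ and $K<m$.* No adoption by a sender agent lowers $\Phi$. Nor can it lower $K$: the sole user of a signal is matched, and any other signal that works for her is unused. So such an adoption either leaves $\Psi$ fixed, or raises $K$ and gains at least $1-\lambda$. A receiver agent can lower $\Psi$ by at most $\lambda$, and does so with probability at most $\varepsilon\delta$.

Some state is unmatched, and it shares its signal with a matched state. Some signal is unused. With probability at least $\varepsilon\delta/(2m^2)$, that state is drawn, its agent is the only one to probe, and she adopts the unused signal. The contribution is at least

$$\varepsilon\delta\Big(\frac{1-\lambda}{2m^2}-\lambda\Big)\ge\frac{\varepsilon\delta}{5m^2}.$$

*Case 3: a signaling system.* A single probe changes no current action, so the contribution is zero.

It remains to count the other losses. Two probes in one round have probability at most $\varepsilon^2$ and cost at most $10$. An irregular round costs at most $20\varepsilon$ in expectation. Let $N$ count the regular rounds among the first $n$ that do not start at a signaling system. Summing the expected changes of $\Psi$ gives

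$$\frac{\varepsilon\delta}{5m^2}\,\mathbb EN\le3m+10\varepsilon^2n+20\varepsilon m^2(1+2\varepsilon n).$$

Thus $\mathbb EN\le C(m^4/\delta)(1/\varepsilon+\varepsilon n)$. Adding the irregular rounds and dividing by $n$ completes the proof. □
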